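# A smoothing threshold for the Gauss–Hermite sparse-grid approximation of linear and non-convex chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth approximations of chance constraints lead to multidimensional integrals, for which sparse grids are a common tool. This article combines the sigmoid approximation of Geletu, Klöppel, Hoffmann, and Li with the level-$k$ Smolyak rule built from the Gauss–Hermite rules with $1,2,3,\dots$ nodes, for $p\ge3$ standard Gaussian inputs. Write the smoothing parameter as $\tau=\theta\log k/(4\pi\sqrt k)$ and let $k\to\infty$. A linear constraint whose random term has unit variance and involves all $p$ inputs shows three regimes. For $0\le\theta\le p-2$, the computed probabilities are unbounded and the computed feasible sets converge to the whole decision set, so the constraint is lost. For $p-2<\theta<p-1$, they converge to the correct set but contain infeasible points. For $\theta\ge p-1$, they converge from inside, and $\theta=p-1$ asymptotically minimizes the error. The constraint is also lost for smooth, possibly non-convex constraints with a compact regular boundary and noise added to the decision, whenever $\theta$ is below an explicit constant. Above a second explicit constant, the probabilities converge.

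**Keywords:** chance constraints; analytic approximation; sparse grids; Gauss–Hermite quadrature; divergence

## 1. Introduction

Chance constraints are used in process engineering, power systems and finance to make an operating limit hold with a prescribed probability. Their numerical treatment often has two stages. An indicator function is replaced by a smooth function, and the resulting expectation is replaced by a cubature sum. This article studies how the two stages interact for the problem

$$\text{(CCOPT)}\qquad \min_{u\in\mathcal U}F(u)\quad\text{subject to}\quad \Pr\{g(u,\xi)\le0\}\ge\alpha .$$

Here $\mathcal U$ is compact, $F$ is continuous, $1/2\le\alpha<1$, and $\xi$ is a standard Gaussian vector in $\mathbb R^p$. The feasible set is denoted by $\mathcal K$ and the violation probability by $V(u)=\Pr\{g(u,\xi)>0\}$.

Geletu et al. (2015) replace $V(u)$ by $\psi(\tau,u)=E[\Theta_\tau(g(u,\xi))]$, where

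$$\Theta_\tau(s)=\frac{1+\tau m_1}{1+\tau m_2e^{-s/\tau}},\qquad 0<\tau<1 . \tag{1}$$

The quantities $0<m_2\le m_1$ are taken to be constants here. For exact expectations and a regular constraint, they show that the approximate feasible sets approach $\mathcal K$ from inside as $\tau\searrow0$. In their Section 5.1 they report that sparse grids were less stable than quasi-Monte Carlo integration, and they point to negative weights and to the loss of smoothness. Their conclusions leave open how $\tau$ should be balanced against the accuracy of integration.

This article answers that question for the Gauss–Hermite sparse grid with linear growth, in dimension $p\ge3$. The instability occurs in exact arithmetic, and refining the grid makes it worse unless $\tau$ decreases slowly enough. Without smoothing, the error on half-spaces grows at least like $k^{(p-2)/2}$ with the level $k$, on every interval of offsets and for every normal vector without zero components. For such linear constraints, with the random term normalized to unit variance, the asymptotically best parameter is

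$$\tau_k=\frac{(p-1)\log k}{4\pi\sqrt k}.$$

For smooth constraints $G(u+\xi)\le0$ with a compact regular boundary, the threshold for $\tau$ has the same order. Below the threshold, the computed global solutions approach solutions of the problem *without* the chance constraint.

The theorems of Geletu et al. concern exact integrals and are not contradicted. The results here show how far their convergence and feasibility guarantees extend to this cubature rule.

Section 2 reviews earlier work. Section 3 identifies a resonance of the sparse grid, and Section 4 derives its consequences for CCOPT. Section 5 gives examples and Section 6 concludes. The longer proofs are given in full in the supplement that precedes the references.

## 2. State-of-the-art sparse-grid evaluation of chance constraints

Sparse grids go back to Smolyak (1963). Their combination formula and general error bounds are given by Wasilkowski and Woźniakowski (1995). Heiss and Winschel (2008) popularized two versions for Gaussian expectations, one based on nested rules and one on the Gauss–Hermite rules considered here. Geletu et al. (2011) applied sparse grids to chance constraints after integrating out a monotone input.

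The convergence theory relies on smoothness. Chen, Mehrotra, and Papp (2015) prove convergence of sparse-grid approximations of stochastic programs with sufficiently differentiable integrands. Bayer, Siebenmorgen, and Tempone (2018) remove the kink of an option payoff before applying a sparse grid. Other smooth approximations of chance constraints, such as those of Cao and Zavala (2020) and Peña-Ordieres, Luedtke, and Wächter (2020), are used with random samples, whose weights are positive.

The closest lower bounds known to me are those of Kazashi, Suzuki, and Goda (2023, 2025). They show that Gauss–Hermite rules and their sparse grids converge at only half the optimal rate in Gaussian Sobolev spaces. Their worst-case integrands depend on the grid and on a single variable. The divergence proved here is a multivariate effect, and it occurs for fixed elementary constraints. I know of no earlier proof of it, or of a threshold for $\tau$.

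Several tools are classical. Near the origin a Gauss–Hermite rule resembles a trapezoidal rule (Szegő 1975), whose error is described by aliasing (Trefethen and Weideman 2014). The half-step shift between rules of odd and even order also appears in the preprint arXiv:2612.37282, on adaptive quadrature. The non-convex case uses stationary phase (Herz 1962; Hörmander 1983) and standard wave packets.

## 3. The sparse-grid approximation and its properties

### 3.1. The discretized problem

Let $Q_n$ be the $n$-point Gauss–Hermite rule for the standard normal density $\varphi$, and let $Q_0=0$. The sparse grid of level $k$ is

$$S_k=\sum_{\substack{l\in\mathbb N_0^p\\ l_1+\dots+l_p\le k}}\ \bigotimes_{j=1}^p(Q_{l_j+1}-Q_{l_j})
=\sum_{i=0}^{p-1}(-1)^i\binom{p-1}{i}\sum_{\substack{n\in\mathbb N^p\\ n_1+\dots+n_p=k+p-i}}\ \bigotimes_{j=1}^pQ_{n_j}. \tag{2}$$

It is exact for polynomials of total degree $2k+1$. By the second formula, the absolute values of its weights have total mass, first moments and second moments $O(k^{p-1})$.

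Let $\Theta_0=\mathbf 1_{(0,\infty)}$, so that $\tau=0$ means no smoothing. For parameters $\tau_k\ge0$ define

$$\psi_k(u)=S_k[\Theta_{\tau_k}(g(u,\cdot))],\qquad M_k=\{u\in\mathcal U\mid\psi_k(u)\le1-\alpha\}.$$

Limits of sets are taken in the Hausdorff distance. If $M_k\to\mathcal U$, then by continuity of $F$ every cluster point of minimizers of $F$ over $M_k$ minimizes $F$ over all of $\mathcal U$. In that case the constraint is said to be *lost*.

Let $Z$ be a standard logistic random variable. Put $\beta=\tau\log(1/(\tau m_2))$ and $Y=\tau Z-\beta$, with $\beta=0$ for $\tau=0$. Then

$$\Theta_\tau(s)=(1+\tau m_1)\Pr\{Y<s\},\qquad E\,e^{i\lambda Y}=e^{-i\lambda\beta}\kappa(\tau\lambda),\qquad \kappa(x)=\frac{\pi x}{\sinh\pi x}\ge e^{-\pi|x|}. \tag{3}$$

Constants $c,C>0$ may depend on $p$ and on the fixed data, but not on $k$. The symbol $O(k^{-\infty})$ means $O(k^{-N})$ for every $N$. The Fourier transform is $\hat f(\omega)=\int f(x)e^{-i\omega^\top x}dx$.

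### 3.2. Univariate rules

Put $q_n(\omega)=Q_n[e^{i\omega x}]$, a real even function, and $\nu_n=\sqrt{n+1/2}$.

**Lemma 3.1** For all $n\ge1$ and $\omega\in\mathbb R$,
$$|q_n(\omega)-e^{-\omega^2/2}|\le3n\exp\big(-(2\sqrt n-|\omega|)_+^2/8\big).$$

**Lemma 3.2** For all $n\ge1$ and $\omega\in\mathbb R$,
$$\Big|q_n(\omega)-\sum_{m\in\mathbb Z}(-1)^{m(n+1)}e^{-(\omega-2m\nu_n)^2/2}\Big|\le C\Big(\frac1{\sqrt n}+\frac{|\omega|}{n}\Big).$$

*Proof* Both lemmas are proved in Supplement S1. ∎

The first alias of $Q_n$ thus lies near $\omega=2\sqrt n$ and has the sign $(-1)^{n+1}$. These signs match the alternating coefficients in (2), so the aliases of the product rules reinforce each other.

### 3.3. A resonance of the sparse grid

Define $\hat S_k(\omega)=S_k[e^{i\omega^\top\xi}]$ and $D_k(\omega)=\hat S_k(\omega)-e^{-|\omega|^2/2}$. For a unit vector $a$, put

$$\lambda_k=2\sqrt k,\qquad A_k(a)=(8\pi k)^{(p-1)/2}\prod_{j=1}^p|a_j| .$$

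**Proposition 3.3** Let $p\ge2$, $a_*>0$ and $\delta=a_*^2/(8p+8)$. The following hold for large $k$, uniformly over unit vectors $a$ with $\min_j|a_j|\ge a_*$.

1. $|D_k(\omega)|\le Ck^Ce^{-(\lambda_k-|\omega|)^2/8}$ for all $\omega\in\mathbb R^p$ with $|\omega|\le\lambda_k$.
2. $\hat S_k((\lambda_k+s)a)=(-1)^kA_k(a)\,[\,e^{-s^2/2}+O(k^{-1/2})\,]$ for $|s|\le\delta\sqrt k$.
3. $\int_R^{2R}|\hat S_k(\lambda a)|\,d\lambda\le C(R\log R)^{p+1}/k$ for $R\ge\sqrt k$.

*Proof* See Supplement S2. ∎

The rule is very accurate inside the sphere $|\omega|=2\sqrt k$. On that sphere, away from the coordinate hyperplanes, it returns values of order $k^{(p-1)/2}$ for integrands of modulus one.

## 4. Convergence and divergence of the feasible sets

### 4.1. Linear chance constraints

**Assumption 4.1** The dimension is $p\ge3$, and $g(u,\xi)=a^\top\xi-u$, where $a$ is a unit vector without zero components. The decision set is $\mathcal U=[-T,T]$ with $T>u_\alpha:=\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function.

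Then $V=1-\Phi$ and $\mathcal K=[u_\alpha,T]$. Let $\beta_k$ be the shift $\beta$ belonging to $\tau_k$, and define

$$\Lambda_k=A_k(a)\,k^{-1/2}\,\kappa(2\tau_k\sqrt k).$$

**Theorem 4.2** Suppose Assumption 4.1 holds and $0\le\tau_k\to0$.

1. If $\Lambda_k\to\infty$, then every open interval $I$ satisfies $\inf_I\psi_k\le-c\Lambda_k$ and $\sup_I\psi_k\ge c\Lambda_k$ for large $k$, with $c=c(I)>0$. In particular, $M_k\to\mathcal U$.
2. $M_k\to\mathcal K$ if and only if $\Lambda_k\to0$.
3. If $\liminf\tau_k\sqrt k/\log k>0$, then, uniformly on $\mathcal U$,
$$\psi_k(u)-V(u)=\varphi(u)\Big[\beta_k-(-1)^k\Lambda_k\sin\big(2\sqrt k\,(u-\beta_k)\big)\Big]+o(\beta_k+\Lambda_k). \tag{4}$$

*Proof* See Supplement S3. ∎

The first term in (4) is the safety margin provided by the sigmoid. The second is the oscillation produced by the grid.

**Corollary 4.3** Suppose Assumption 4.1 holds, and let $\tau_k=\theta\log k/(4\pi\sqrt k)$.

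1. If $0\le\theta\le p-2$, then $M_k\to\mathcal U$.
2. If $p-2<\theta<p-1$, then $M_k\to\mathcal K$, but $\min M_k=u_\alpha-(1+o(1))\Lambda_k$ is infeasible for all large $k$.
3. If $\theta\ge p-1$, then $M_k\to\mathcal K$, and $M_k\subset\mathcal K$ for all large $k$.

Moreover, every sequence $0\le\tau_k\to0$ satisfies

$$\sup_{\mathcal U}|\psi_k-V|\ \ge\ (1-o(1))\,\frac{p-1}{8\pi\sqrt{2\pi}}\,\frac{\log^2k}{\sqrt k}, \tag{5}$$

and the choice $\theta=p-1$ attains this bound asymptotically.

*Proof* For $\theta=0$ one has $\Lambda_k\asymp k^{(p-2)/2}$. For $\theta>0$,

$$\Lambda_k\asymp k^{(p-2-\theta)/2}\log k,\qquad \beta_k\sim\frac{\theta\log^2k}{8\pi\sqrt k}.$$

Theorem 4.2 now gives the three limits. In case 3, $\Lambda_k=o(\beta_k)$, so (4) gives $\psi_k>V$ on $\mathcal U$ for large $k$. In case 2, $\beta_k=o(\Lambda_k)$, and the period of the sine is $o(\beta_k)$. Linearizing $V$ at $u_\alpha$ in (4) gives the formula for $\min M_k$.

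For (5) it suffices to argue along subsequences. If $\Lambda_k$ stays away from zero, so does the error, by inequality (S4) of the supplement. If $\Lambda_k\to0$, then (3) shows that (4) applies, and the error is $(\varphi(0)+o(1))(\beta_k+\Lambda_k)$. Fix $\varepsilon>0$. If $\tau_k\le(p-1-\varepsilon)\log k/(4\pi\sqrt k)$, then $\Lambda_k\ge ck^{(\varepsilon-1)/2}$, which exceeds the order in (5). Otherwise $\beta_k\ge(p-1-\varepsilon-o(1))\log^2k/(8\pi\sqrt k)$. Letting $\varepsilon\to0$ proves (5). For $\theta=p-1$, equality follows from $\Lambda_k=o(\beta_k)$. ∎

**Remark 1** Inputs with $a_j=0$ drop out of (2), so in general $p$ counts the inputs that enter the constraint. Multiplying $g$ by $\sigma>0$ replaces $\theta$ by $\theta/\sigma$. The product rules in (2) have $N\asymp k^{2p-1}$ nodes, counted with repetitions. The best error (5) is therefore of order $N^{-1/(4p-2)}\log^2N$.

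### 4.2. Other smoothing functions

For linear constraints, replacing the sigmoid can remove the factor $\log^2k$ in (5). It cannot remove the need for smoothing on the scale $k^{-1/2}$.

**Proposition 4.4** Suppose Assumption 4.1 holds, and replace $\Theta_{\tau_k}$ by arbitrary measurable functions $\Theta^{(k)}$.

1. If $\limsup 2\sqrt k\,\|\Theta^{(k)}-\Theta_0\|_{L^1}<e^{-T^2/2}$, then $M_k\to\mathcal U$.
2. There are smooth functions $\Theta^{(k)}\ge\Theta_0$ for which $\psi_k(u)-V(u)=(\pi\varphi(u)+o(1))k^{-1/2}$ uniformly on $\mathcal U$.

*Proof* See Supplement S3. ∎

### 4.3. Non-convex chance constraints

The next assumption covers collision avoidance and design under manufacturing tolerances, where noise is added to the decision.

**Assumption 4.5** The dimension is $p\ge3$, and $g(u,\xi)=G(u+\xi)$ with $G\in C^\infty(\mathbb R^p)$. The set $\Sigma=\{G=0\}$ is non-empty, $\nabla G\ne0$ on $\Sigma$, and $\{|G|\le\varepsilon_0\}$ is compact for some $\varepsilon_0>0$. The set $\mathcal U\subset\mathbb R^p$ is the closure of its interior.

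Put $\ell=\min_\Sigma|\nabla G|$ and $L=\max_\Sigma|\nabla G|$. No convexity or genericity is required.

**Theorem 4.6** Suppose Assumption 4.5 holds.

1. Let $0\le\tau_k\le\theta\log k/(4\pi\sqrt k)$ with $\theta<\ell/2$. For every open ball $B$ there is $c>0$ such that, for large $k$,
$$\inf_B\psi_k\le-c\,k^{\frac{p-2}2-\frac\theta{2\ell}},\qquad \sup_B\psi_k\ge c\,k^{\frac{p-2}2-\frac\theta{2\ell}} .$$
In particular, $M_k\to\mathcal U$ for every $\alpha$.
2. If $\tau_k=\theta\log k/(4\pi\sqrt k)$ with $\theta>2(p-1)L$, then $\psi_k\to V$ uniformly on $\mathcal U$.

*Proof* See Supplement S4. ∎

Thus $\log k/\sqrt k$ is the critical order for every constraint in this class. The two constants are not claimed to be optimal.

## 5. Examples

### 5.1. A value-at-risk problem

Take $p=3$, $a=(1,1,1)/\sqrt3$, $k=2$ and $\tau=0$. By (2), the grid gives $a^\top\xi$ the weights $-3$, $1/2$ and $3/4$ at the points $\pm1/\sqrt3$, $\pm1$ and $\pm2/\sqrt3$, respectively. Hence $\psi_2(u)=-7/4$ for $0\le u<1/\sqrt3$. The decision $u=0$ is accepted at every reliability level, although it violates the constraint with probability $1/2$. By Theorem 4.2, the most negative value on any fixed interval tends to $-\infty$ under refinement.

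### 5.2. Collision avoidance

Let $p=3$, $G(x)=1-|x|^2$, $F(u)=|u|^2$ and $\alpha=0.95$, and let $\mathcal U$ be the ball of radius 5 about the origin. The origin is infeasible, since $V(0)\approx0.199$. Here $\ell=L=2$. For $0<\theta<1$, the computed global minimizers converge to the origin, which is the centre of the obstacle. For $\theta>8$, the computed probabilities converge uniformly.

## 6. Conclusions

With Gauss–Hermite sparse grids of linear growth and at least three inputs, the smoothing parameter determines whether the chance constraint survives discretization. For the linear constraints of Assumption 4.1, the thresholds for convergence and for feasibility are determined with their constants, and so is the best attainable error. For the non-convex constraints of Assumption 4.5, the threshold is determined up to a constant factor.

The sharp constant for curved constraints remains open. The analysis does not cover nested rules, other growth sequences or non-Gaussian inputs. Grids that use only rules of odd order deserve particular attention, because their first aliases do not alternate in sign.

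## Supplement: details of the proofs

### S1. Univariate rules

**Proof of Lemma 3.1.** The bound is trivial for $|\omega|\ge2\sqrt n$, so let $s=|\omega|/2<\sqrt n$. Let $h_j$ be the orthonormal Hermite polynomials. Let $J$ be the $n\times n$ Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. The spectral description of Gaussian quadrature (Golub and Welsch 1969) gives

$$q_n(2s)=e_0^\top e^{2isJ}e_0=z^\top z,\qquad z=e^{isJ}e_0 .$$

Put $c_j(s)=\int e^{isx}h_j\varphi\,dx=e^{-s^2/2}(is)^j/\sqrt{j!}$. Then $\sum_jc_j^2=e^{-\omega^2/2}$. The Chernoff bound for a Poisson variable of mean $s^2$ gives

$$\sum_{j\ge n}|c_j(s)|^2\le e^{-(\sqrt n-s)^2}.$$

By the three-term recurrence, $v=(c_0,\dots,c_{n-1})^\top$ solves $v'=iJv+i\sqrt n\,c_ne_{n-1}$ with $v(0)=e_0$. Since $e^{isJ}$ is unitary,

$$\|v-z\|\le\sqrt n\int_0^s|c_n|\le n\,e^{-(\sqrt n-s)^2/2}.$$

Both vectors have norm at most one, so $|z^\top z-v^\top v|\le2\|v-z\|$. Adding the tail $\sum_{j\ge n}|c_j|^2$ proves the lemma. ∎

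**Proof of Lemma 3.2.** It suffices to treat large $n$. Write $\nu=\nu_n$. The function $y=h_ne^{-x^2/4}$ solves $y''+(\nu^2-x^2/4)y=0$. The nodes $x_j$ are its zeros and lie in $(-2\nu,2\nu)$. The weights are $w_j=h_n'(x_j)^{-2}=e^{-x_j^2/2}y'(x_j)^{-2}$ (Szegő 1975).

Introduce Prüfer variables by $y=\rho\sin\vartheta$ and $y'=\nu\rho\cos\vartheta$. Then

$$\vartheta'=\nu-\frac{x^2}{4\nu}\sin^2\vartheta,\qquad \frac{\rho'}\rho=\frac{x^2}{4\nu}\sin\vartheta\cos\vartheta .$$

By parity, $\vartheta(0)\in\pi(\mathbb Z+\frac{n+1}2)$. Since $\vartheta$ increases on $(-2\nu,2\nu)$, the numbers $z_j=(\vartheta(x_j)-\vartheta(0))/\nu$ are the $n$ points of the lattice $\frac\pi\nu(\mathbb Z+\frac{n+1}2)$ nearest to zero. Integrating the two equations gives

$$|x_j-z_j|\le\frac{|x_j|^3}{12\nu^2},\qquad |z_j|\le|x_j|\le\tfrac32|z_j|,$$

$$w_j=w_*e^{-x_j^2/2+\epsilon_j},\qquad|\epsilon_j|\le\frac{|x_j|^3}{12\nu}\le\frac{x_j^2}6,$$

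where $w_*$ does not depend on $j$. Consequently,

$$\big|w_*^{-1}w_je^{i\omega x_j}-e^{-z_j^2/2+i\omega z_j}\big|\le C|z_j|^3e^{-z_j^2/3}\big(\nu^{-1}+|\omega|\nu^{-2}\big).$$

These errors sum to $O(1+|\omega|/\nu)$. The remaining lattice points satisfy $|z|\ge\nu$ and contribute $O(1)$. Poisson summation therefore gives

$$w_*^{-1}q_n(\omega)=\nu\sqrt{2/\pi}\sum_m(-1)^{m(n+1)}e^{-(\omega-2m\nu)^2/2}+O(1+|\omega|/\nu).$$

At $\omega=0$ this reads $w_*^{-1}=\nu\sqrt{2/\pi}+O(1)$. Division proves the lemma. ∎

### S2. Proof of Proposition 3.3

**Part 1.** Put $d_l=q_{l+1}-q_l$, with $q_0=0$. Lemma 3.1 gives $|d_l(\omega)|\le6(l+1)e^{-(2\sqrt l-|\omega|)_+^2/8}$ and $\sum_ld_l(\omega)=e^{-\omega^2/2}$. Hence

$$D_k(\omega)=-\sum_{N>k}\ \sum_{l_1+\dots+l_p=N}\ \prod_jd_{l_j}(\omega_j).$$

The triangle inequality in $\mathbb R^p$ shows that

$$\sum_j(2\sqrt{l_j}-|\omega_j|)_+^2\ge(2\sqrt N-|\omega|)^2\ge(\lambda_k-|\omega|)^2+4(\sqrt N-\sqrt k)^2 .$$

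Summing over $l$ and $N$ proves Part 1.

**Part 2.** Put $\lambda=\lambda_k+s$ and $\omega_j=\lambda|a_j|$, so that $\omega_j\asymp\sqrt k$. For $k<K\le k+p$, let

$$T_K=\sum_{n_1+\dots+n_p=K}\ \prod_jq_{n_j}(\omega_j),\qquad \Gamma_j(n)=\exp\big(-2(n-\omega_j^2/4)^2/\omega_j^2\big).$$

If $n>\omega_j^2/4+\delta k$, then $q_n(\omega_j)$ and $\Gamma_j(n)$ are $O(e^{-ck})$, the former by Lemma 3.1. Terms containing such an index can be discarded. Since $\sum_j\omega_j^2/4\le(1+2\delta)k$, every remaining term has

$$n_j\ge\omega_j^2/4-(p+1)\delta k\ge\omega_j^2/8\qquad\text{for all }j .$$

In this range, all summands with $m\ne1$ in Lemma 3.2 are exponentially small.

For $x\ge-\omega$ and bounded $b$, the mean value theorem gives

$$\exp\Big(-\tfrac12\big(x+\tfrac{x^2}{2\omega}+\tfrac b\omega\big)^2\Big)=e^{-x^2/2}+O(1/\omega). \tag{S1}$$

Indeed, $x+x^2/(2\omega)$ has the sign of $x$ and modulus at least $|x|/2$. Applying (S1) with $x=2\nu_n-\omega_j$ and $b=-1$ yields

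$$q_n(\omega_j)=(-1)^{n+1}\Gamma_j(n)+O(k^{-1/2})$$

on the remaining range. The sums of $|q_n(\omega_j)|$ and of $\Gamma_j(n)$ over that range are thus $O(\sqrt k)$. Replacing the factors one at a time gives

$$T_K=(-1)^{K+p}\sum_{\substack{n\in\mathbb Z^p\\n_1+\dots+n_p=K}}\prod_j\Gamma_j(n_j)+O(k^{(p-2)/2}).$$

By Poisson summation, this sum differs by $O(e^{-ck})$ from the corresponding convolution of Gaussians, which equals

$$(\pi/2)^{(p-1)/2}\lambda^{p-1}\Big(\prod_j|a_j|\Big)\exp\big(-2(K-\lambda^2/4)^2/\lambda^2\big).$$

By (S1) with $x=-s$ and $\omega=\lambda$, this is $2^{1-p}A_k(a)[e^{-s^2/2}+O(k^{-1/2})]$.

In (2), the term $T_{k+p-i}$ has coefficient $(-1)^i\binom{p-1}i$, and its sign above is $(-1)^{k+i}$. The binomial coefficients sum to $2^{p-1}$, which proves Part 2.

**Part 3.** Put $w=\log R$. For $R\le\lambda\le2R$ and $n\le k+p$, Lemma 3.2 gives

$$|q_n(\lambda a_j)|\le\sum_{1\le m\le2R}\mathbf 1\big\{\big|\lambda|a_j|-2m\nu_n\big|\le w\big\}+\frac{CR}n . \tag{S2}$$

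For fixed $\lambda$ and $m$, the indicator is non-zero for at most $1+2Rw/m^2$ values of $n$. These numbers sum over $m$ to $O(Rw)$. The remainders $CR/n$ sum over $n$ to $O(Rw)$ as well.

Insert (S2) into $T_K$ and expand the product. Some index is at least $k/p$, and by symmetry assume that it is $n_p$. Terms using the remainder in the $p$th factor contribute at most $C(Rw)^{p-1}R^2/k$ to the integral.

In the other terms, let $\mathcal J\ni p$ be the set of factors in which an indicator is used. Necessarily $m_p\le CR/\sqrt k$. Fix $m_j$ for $j\in\mathcal J$ and $n_j$ for $j\notin\mathcal J$. This fixes $\sum_{j\in\mathcal J}\nu_{n_j}^2$, and the indicators force

$$\Big|\lambda\Big(\sum_{j\in\mathcal J}a_j^2/m_j^2\Big)^{1/2}-2\Big(\sum_{j\in\mathcal J}\nu_{n_j}^2\Big)^{1/2}\Big|\le\sqrt p\,w .$$

The coefficient of $\lambda$ is at least $a_*/m_p$. So $\lambda$ is confined to an interval of length $O(wR/\sqrt k)$. For each such $\lambda$ there are at most $\prod_{j\in\mathcal J\setminus\{p\}}(1+2Rw/m_j^2)$ choices of the remaining indices.

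Summing over all the fixed quantities gives $C(Rw)^{p-1}\cdot(R/\sqrt k)\cdot(wR/\sqrt k)$. This proves Part 3. ∎

### S3. Linear constraints

**Proof of Theorem 4.2.** Write $\tau=\tau_k$ and $E_k(u)=\psi_k(u)-\psi(\tau,u)$. Then $E_k(u)=\int\Theta_\tau(x-u)\,d\mu_k(x)$, where $\mu_k$ is the difference between the discrete and the exact law of $a^\top\xi$. The signed measure $\mu_k$ has total mass zero, and the first moment of $|\mu_k|$ is $O(k^{p-1})$. Hence $\|E_k\|_{L^1}\le Ck^{p-1}$. By (3),

$$\hat E_k(\lambda)=D_k(\lambda a)\,\mathfrak m(\lambda),\qquad \mathfrak m(\lambda)=i(1+\tau m_1)e^{-i\lambda\beta_k}r(\lambda),\qquad r(\lambda)=\frac{\kappa(\tau\lambda)}\lambda .$$

For $|\lambda|\le\lambda_k-k^{1/4}$, take the geometric mean of the bound $|\hat E_k|\le Ck^{p-1}$ and the bound from Proposition 3.3(1). This gives $|\hat E_k(\lambda)|\le Ck^Ce^{-\sqrt k/16}|\lambda|^{-1/2}$. So the integral of $|\hat E_k|$ over these *low frequencies* is $O(k^{-\infty})$.

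Let $0\le\chi\in C_c^\infty(\mathbb R)$ be non-zero. Parseval's identity and the rapid decay of $\hat\chi$ give $\int\chi E_k=O(k^{-\infty})$. Together with Proposition 3.3(2), they also give

$$\int\chi E_ke^{-i\lambda_ku}du=\frac{(-1)^kA_k(a)}{2\pi}\int_{|s|\le k^{1/4}}\big[e^{-s^2/2}+O(k^{-1/2})\big]\,\mathfrak m(\lambda_k+s)\,\overline{\hat\chi(s)}\,ds+O(k^{-\infty}). \tag{S3}$$

Suppose that $\tau\le k^{-1/4}$. For $\lambda>0$ one has $\pi\tau\le-(\log r)'\le\pi\tau+1/\lambda$. Thus $\mathfrak m(\lambda_k+s)/\mathfrak m(\lambda_k)$ is bounded for $|s|\le k^{1/4}$ and tends to one for each fixed $s$. Also $A_k(a)r(\lambda_k)=\Lambda_k/2$. By dominated convergence, the modulus of (S3) is

$$\tfrac12\Lambda_k\Big(\int\chi\varphi+o(1)\Big)+O(k^{-\infty}).$$

The positive and negative parts of $E_k$ satisfy $2\int\chi(E_k)_\pm\ge\int\chi|E_k|-|\int\chi E_k|$. Taking $\chi$ supported in a bounded open interval $I$ gives

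$$\min\Big\{\sup_IE_k,\ -\inf_IE_k\Big\}\ge\tfrac14\Lambda_k\Big(\inf_I\varphi-o(1)\Big)-O(k^{-\infty}). \tag{S4}$$

If $\Lambda_k$ stays away from zero, then $\tau=O(\log k/\sqrt k)$, so (S4) applies.

Finally, (3) and Taylor's formula give, uniformly in $u$,

$$\psi(\tau,u)=(1+\tau m_1)E[V(u+Y)]=V(u)+\beta_k\varphi(u)+O(\tau+\beta_k^2). \tag{S5}$$

*Part 1* follows from (S4) and (S5), since every subinterval of $\mathcal U$ then meets $M_k$ for large $k$.

*Part 3.* Fourier inversion gives

$$E_k(u)=-\frac{1+\tau m_1}\pi\int_0^\infty D_k(\lambda a)\,r(\lambda)\sin(\lambda(u-\beta_k))\,d\lambda .$$

The low frequencies contribute $O(k^{-\infty})$. If $\tau>k^{-1/4}$, so do all other frequencies, because there $r(\lambda)\le C\tau e^{-\pi\tau\lambda}$ and $|D_k|\le Ck^{p-1}$. In that case $\Lambda_k=O(k^{-\infty})$ as well.

Now let $\tau\le k^{-1/4}$. Then $r(\lambda_k+s)\le Cr(\lambda_k)e^{-\pi\tau s}$ for $s\ge-k^{1/4}$, and on this range $D_k$ may be replaced by $\hat S_k$ at a cost $O(k^{-\infty})$.

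On $-k^{1/4}\le s\le\delta\sqrt k$, insert Proposition 3.3(2). Its remainder contributes $O(\Lambda_k/(\tau\sqrt k))=o(\Lambda_k)$. By dominated convergence, its main term contributes

$$-(-1)^k\Lambda_k\big[\varphi(u-\beta_k)\sin(\lambda_k(u-\beta_k))+o(1)\big].$$

For the remaining frequencies, apply Proposition 3.3(3) with $R=2^j(2+\delta)\sqrt k$, $j\ge0$. Since $\tau\sqrt k\ge c\log k$, their contribution is at most

$$C\Lambda_k\sum_{j\ge0}\big(2^j(j+\log k)\big)^{p+1}k^{-c2^j}=o(\Lambda_k).$$

Combining these estimates with (S5), $\tau=o(\beta_k)$ and $k^{-1/2}=o(\beta_k)$ proves (4).

*Part 2.* If $\Lambda_k\to0$, then (3) and $p\ge3$ give $2\pi\tau\sqrt k\ge\frac12\log k$ for large $k$. By Part 3, $\psi_k\to V$ uniformly on $\mathcal U$. As $V$ is strictly decreasing, $M_k\to\mathcal K$.

Conversely, let $\Lambda_k\ge c$ along a subsequence. Apply (S4) to $I=(u_\alpha-2\varepsilon,u_\alpha-\varepsilon)$, where $V\le1-\alpha+2\varepsilon$. For a small fixed $\varepsilon$, this shows that $M_k$ meets $I$ for all large $k$ in the subsequence. Hence $M_k\not\to\mathcal K$. ∎

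**Proof of Proposition 4.4.** Define $E_k(u)=\int\Theta^{(k)}(x-u)\,d\mu_k(x)$. In both parts $\|\Theta^{(k)}-\Theta_0\|_{L^1}\to0$, so the exact expectations converge uniformly to $V$. The low-frequency estimate and (S3) remain valid with

$$\mathfrak m(\lambda)=\frac i\lambda+\int(\Theta^{(k)}-\Theta_0)(s)\,e^{i\lambda s}ds .$$

*Part 1.* Let $\rho<e^{-T^2/2}$ be the upper limit in the hypothesis. Then $|\lambda_k\mathfrak m(\lambda_k+s)-i|\le\rho+o(1)$ for $|s|\le k^{1/4}$. Since $|\hat\chi|\le\int\chi$, the modulus of (S3) is at least

$$\frac{A_k(a)}{\lambda_k}\Big(\int\chi\varphi-\rho\,\varphi(0)\int\chi-o(1)\Big).$$

This tends to infinity when $\chi$ is supported in $\mathcal U$. The argument leading to (S4) gives $M_k\to\mathcal U$.

*Part 2.* Beurling's function $\mathcal B$ is entire of exponential type $2\pi$ and bounded on $\mathbb R$. It satisfies $\mathcal B\ge\operatorname{sgn}$ and $\int(\mathcal B-\operatorname{sgn})=1$ (Vaaler 1985). Put

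$$\Theta^{(k)}(s)=\tfrac12\big(1+\mathcal B(\sqrt k\,s/(2\pi))\big).$$

By the Paley–Wiener theorem, $\hat E_k$ vanishes for $|\lambda|>\sqrt k$. The low-frequency estimate therefore gives $\sup|E_k|=O(k^{-\infty})$. The function $\sqrt k(\Theta^{(k)}-\Theta_0)$ is non-negative, has integral $\pi$ and concentrates at zero. Its convolution with $\varphi$ thus tends uniformly to $\pi\varphi$, which proves the claim. ∎

### S4. Proof of Theorem 4.6

**Part 1.** Write $\lambda=\lambda_k$ and $\tau=\tau_k$. The proof tests $\psi_k$ against a wave in a thin tube normal to $\Sigma$.

*Step 1: choice of a line.* Let $x_0$ be a point of $\Sigma$ farthest from the centre of $B$. The normal line at $x_0$ passes through that centre. Since $\Sigma$ lies inside a sphere tangent at $x_0$, the Gauss map is a local diffeomorphism at $x_0$. So the normal lines at nearby points meet $B$, and their directions fill an open set.

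By Sard's theorem, one of these lines has a direction $a$ without zero components such that $\pm a$ are regular values of the Gauss map. Translate $G$ and $B$ so that this line is $\mathbb Ra$. Choose an open interval $I$ with $Ia\subset B$.

Only finitely many points $x_j\in\Sigma$ have a normal parallel to $a$. At least one of them lies on $\mathbb Ra$. Put $t_j=a^\top x_j$.

*Step 2: the Fourier transform of the integrand.* Let $\sigma\in\{0,1\}$ be the value of $\mathbf 1_{\{G>0\}}$ near infinity. For small $\varepsilon>0$ and $|y|\le\varepsilon$, the function $\mathbf 1_{\{G>y\}}-\sigma$ is, up to sign, the indicator of a bounded set with smooth boundary $\{G=y\}$. Define

$$f=E\big[(\mathbf 1_{\{G>Y\}}-\sigma)\mathbf 1_{\{|Y|\le\varepsilon\}}\big],\qquad \tilde\psi(u)=S_k[f(u+\cdot)].$$

Since $\Pr\{|Y|>\varepsilon\}=O(k^{-\infty})$, one has $\psi_k=(1+\tau m_1)(\sigma+\tilde\psi)+O(k^{-\infty})$ uniformly. The Fourier transform of $\tilde\psi$ is $\hat S_k\hat f$.

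For $|y|\le\varepsilon$ and $\omega/|\omega|$ near $a$, the points of $\{G=y\}$ with normal parallel to $\omega$ are smooth continuations $x_j(y,\omega)$ of the $x_j$. The Gaussian curvature at these points is non-zero. The divergence theorem and stationary phase with parameters (Hörmander 1983, Section 7.7) give the Fourier transform of $\mathbf 1_{\{G>y\}}-\sigma$ as

$$|\omega|^{-(p+1)/2}\Big[\sum_jb_j(y,\omega/|\omega|)\,e^{-iH_j(y,\omega)}+O(|\omega|^{-1})\Big],\qquad H_j=\omega^\top x_j(y,\omega),$$

uniformly in $y$ and in the direction. The amplitudes $b_j$ are smooth and non-zero. The phases $H_j$ are homogeneous of degree one in $\omega$, with $\nabla_\omega H_j=x_j(y,\omega)$. Differentiating $G(x_j(y,a))=y$ gives

$$\gamma_j:=\partial_yH_j(0,a)=\pm1/|\nabla G(x_j)| .$$

Write $\omega=(\lambda+s)a+\sqrt\lambda\,v$ with $v\perp a$, and suppose $|s|,|v|\le\lambda^{1/4}$. Let $P$ denote a fixed power of $1+|s|+|v|$. With $W_j=\nabla^2_\omega H_j(0,a)$, Taylor's formula gives

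$$H_j=(\lambda+s)t_j+\sqrt\lambda\,v^\top x_j+\tfrac12v^\top W_jv+\lambda\gamma_jy+O\big(P(\lambda^{-1/2}+\lambda^{1/2}|y|+\lambda y^2)\big).$$

Average over $y=Y$, using $E[Y^2]\le C\log^4k/k$. This yields

$$\lambda^{(p+1)/2}\hat f(\omega)=\sum_jc_{j,k}\,e^{-i(st_j+\sqrt\lambda\,v^\top x_j+v^\top W_jv/2)}+O(Pk^{-1/4}\log^2k), \tag{S6}$$

where $c_{j,k}=b_j(0,a)e^{-i\lambda t_j}E[e^{-i\lambda\gamma_jY}]$. By (3),

$$c\,k^{-\theta/(2\ell)}\le|c_{j,k}|\le C .$$

Moreover, $|\omega|=\lambda+s+|v|^2/2+O(P/\lambda)$. So Proposition 3.3(2) gives

$$\hat S_k(\omega)=(-1)^kA_k(a)\big[e^{-(s+|v|^2/2)^2/2}+O(Pk^{-1/4})\big]. \tag{S7}$$

*Step 3: testing.* Write $u=ta+u'$ with $u'\perp a$. Take non-negative functions $\chi\in C_c^\infty(I)$ and $\eta\in C_c^\infty(a^\perp)$, and put $X_k(u)=\chi(t)\eta(\sqrt\lambda\,u')$. For large $k$ this function is supported in $B$, and $\int X_k\asymp\lambda^{-(p-1)/2}$. Parseval's identity gives

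$$J_k(\chi):=\int\tilde\psi X_ke^{-i\lambda t}du=(2\pi)^{-p}\int\hat S_k(\omega)\hat f(\omega)\,\overline{\hat\chi(s)\hat\eta(v)}\,ds\,dv .$$

The region outside $|s|,|v|\le\lambda^{1/4}$ contributes $O(k^{-\infty})$. Insert (S6) and (S7), and extend the main terms to all $(s,v)$. If $x_j\notin\mathbb Ra$, its term is the Fourier transform of a fixed Schwartz function at a point of size $\asymp\sqrt\lambda$. Such a term is $O(k^{-\infty})$. Therefore

$$\frac{(-1)^k\lambda^{(p+1)/2}}{A_k(a)}J_k(\chi)=\sum_{x_j\in\mathbb Ra}c_{j,k}\,\mathcal L_j(\chi)+O(k^{-1/4}\log^2k), \tag{S8}$$

where

$$\mathcal L_j(\chi)=(2\pi)^{-p}\int e^{-(s+|v|^2/2)^2/2-ist_j-iv^\top W_jv/2}\ \overline{\hat\chi(s)\hat\eta(v)}\,ds\,dv .$$

*Step 4: the terms cannot cancel.* Take $\eta=\eta_0(\cdot/R)$ with $\eta_0(0)=1$. As $R\to\infty$,

$$\mathcal L_j(\chi)\to\int\chi(t)\varphi(t-t_j)\,dt .$$

The numbers $t_j$ occurring in (S8) are distinct, so the functions $\varphi(\cdot-t_j)$ are linearly independent on $I$. Non-negative test functions span all test functions. Hence there are non-negative $\chi_i$ and a fixed $R$ for which the square matrix $(\mathcal L_j(\chi_i))$ is invertible.

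For each $k$, one of the $\chi_i$ therefore makes the sum in (S8) at least $ck^{-\theta/(2\ell)}$ in modulus. Since $\theta<\ell/2$, this dominates the remainder. For that choice,

$$\int|\tilde\psi|X_k\ge|J_k(\chi_i)|\ge c\,k^{\frac{p-2}2-\frac\theta{2\ell}}\int X_k . \tag{S9}$$

*Step 5: both signs occur.* The integral of $|\hat X_k|$ over $|\omega|>\sqrt k$ is $O(k^{-\infty})$. By Proposition 3.3(1), replacing $S_k$ by the exact expectation changes $\int\tilde\psi X_k$ by $O(k^{-\infty})$. As $|f|\le1$, it follows that $|\int\tilde\psi X_k|\le C\int X_k$.

The exponent in (S9) is positive. So both the positive and the negative part of $\tilde\psi$ satisfy (S9), with a smaller constant. This proves the two bounds.

Every ball contained in $\mathcal U$ now meets $M_k$ for large $k$. Since $\mathcal U$ is compact and is the closure of its interior, $M_k\to\mathcal U$.

**Part 2.** Choose $L'>L$ and $0<\rho<\rho'<2$ with $\theta\rho/(4L')>p-1$. Let $\zeta\in C_c^\infty$ equal one near $\Sigma$, with $|\nabla G|\le L'$ on its support. For $f\in C_c^\infty$, Fourier inversion and Proposition 3.3(1) give, uniformly in $u$,

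$$\big|S_k[f(u+\cdot)]-E[f(u+\xi)]\big|\le Ce^{-ck}\|f\|_{L^1}+Ck^{p-1}\int_{|\omega|>\rho'\sqrt k}|\hat f| . \tag{S10}$$

The function $(1-\zeta)\Theta_\tau(G)$ differs by $O(k^{-\infty})$ from $(1+\tau m_1)(1-\zeta)\mathbf 1_{\{G>0\}}$. Here $(1-\zeta)\mathbf 1_{\{G>0\}}$ is a constant plus a fixed test function. By (S10), this part has cubature error $O(k^{-\infty})$.

For the other part use

$$\frac{\zeta\,\Theta_\tau(G)}{1+\tau m_1}=\frac\zeta2+\frac1\pi\int_0^\infty r(t)\,\zeta\sin\big(t(G+\beta)\big)\,dt,\qquad r(t)=\frac{\kappa(\tau t)}t,$$

and split the integral at $1$ and at $t_*=\rho\sqrt k/L'$.

- For $t\le1$, the integrands, like $\zeta$ itself, range over a bounded set of test functions. Their cubature error is $O(k^{-\infty})$.
- For $1\le t\le t_*$ and $|\omega|>\rho'\sqrt k$, one has $|\pm t\nabla G-\omega|\ge(1-\rho/\rho')|\omega|$ on the support of $\zeta$. Repeated integration by parts bounds the Fourier transform of $\zeta e^{\pm itG}$ by $C_N|\omega|^{-N}$ for every $N$. By (S10), the error is again $O(k^{-\infty})$.
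- The integral over $t>t_*$ is uniformly bounded by $Ce^{-\pi\tau t_*}=Ck^{-\theta\rho/(4L')}=o(k^{1-p})$. Its cubature error is therefore $o(1)$.

Hence $\psi_k-\psi(\tau_k,\cdot)\to0$ uniformly. Since $\Sigma$ is a null set and $\mathcal U$ is compact, dominated convergence gives $\psi(\tau_k,\cdot)\to V$ uniformly on $\mathcal U$. ∎
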